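\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{The computational price of outliers in polynomial approximation from dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A polynomial of degree $p$ in $d$ variables is to be learned from bounded, possibly dependent data, after an adversary has replaced a fraction $\epsilon$ of the input-output pairs. We determine the cost of this task for large $d$. The inputs satisfy a scalar concentration inequality, and their common law is an unknown product measure on the cube whose marginal densities are bounded above and below. For every $\epsilon<1/2$, we give a stable recovery algorithm whose time and sample size are
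\[
d^{\,O(p+p^2/\log(1/\epsilon))},
\]
up to a factor independent of $d$. This exponent is optimal up to a constant factor for statistical query algorithms, for all $p$ and $\epsilon$, already under the uniform distribution. For $\epsilon\ge1/2$, the algorithm returns in polynomial time a list of the optimal length $\lfloor 1/(1-\epsilon)\rfloor$. If the coordinates have a known common law, recovery in polynomial time only requires that law to have no atoms. The results apply to mixing processes, Markov chains, and Volterra systems observed along one record.
\end{abstract}
\maketitle

\section{Introduction}

Polynomial models are a standard tool for identifying nonlinear systems from measurements \cite{BPK,TW}. The measurements usually come from a single run, so they are dependent. Some of them may be entirely wrong, in the input as well as in the output. If fewer than half are wrong, a search over subsets of the data finds the polynomial, but it takes exponential time. It is natural to ask how many outliers an efficient method can tolerate.

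In \cite{HSTW}, Ho, Schaeffer, Tran, and Ward replaced this search by $\ell_1$-minimization. They gave a recovery guarantee for bounded data that satisfy a concentration inequality and have bounded corruptions. It allows a fraction of outliers below $\frac18\inf_{\|c\|_1=1}\E|\sum_\beta c_\beta x^\beta|$. A random choice of signs shows that on $[-1,1]^d$ this is less than $r^{-1/2}$, where $r=\binom{p+d}{d}$ is the number of monomials. In \cite{KKM}, the authors used the sum-of-squares method to tolerate a fraction that is independent of $d$, but exponentially small in $p$. Every fraction below $1/2$ is handled in \cite{KKP} for $d=1$ and in \cite{ABBGK} for general $d$. There the outliers are placed at random, and the sample size is exponential in $d$. A majority of outliers is treated for linear functions in \cite{KKK,RY}. For the related classification problem with Gaussian inputs, see \cite{DKKLZ}.

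We show that for product measures on the cube, every fraction $\epsilon$ of arbitrary outliers can be handled in time polynomial in $d$. For $\epsilon<1/2$ and marginal densities bounded above and below, the exponent of $d$ is of order
\begin{equation}\label{eq:law}
p+\frac{p^2}{\log(1/\epsilon)} .
\end{equation}
The upper bound is Theorem~\ref{thm:main}. Like the method of \cite{HSTW}, it needs neither independent samples nor knowledge of their law. The matching lower bound, for statistical query algorithms, is Theorem~\ref{thm:lower}. In that model, a running time bounded by a fixed power of $r$ is therefore possible exactly when $\epsilon$ is exponentially small in $p$.

The algorithm builds a bounded list of polynomial features by computing moments of the input, conditioned on the output and on the features already found. This scheme is used with linear features for Gaussian multi-index models in \cite{DIKR}. A general polynomial is not a function of a few linear features. It is, however, close to a function of a few coordinates and a few nearly Gaussian polynomials. This is the content of the decompositions in \cite{DS,HMP}, of which we prove a graded version. The exponent \eqref{eq:law} comes from a new inequality (Theorem~\ref{thm:weight}). For $K$ at least a constant multiple of $p$, the sign of a polynomial of degree $p$ has weight $e^{-O(1+p^2/K)}$ on interactions of at most $K$ variables. This interpolates between bounds of the type proved in \cite{GL} for $K=p$ and in \cite{Kane} for $K\approx p^2$.

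Section 2 sets up the problem. Section 3 contains the algorithm and its analysis, and Section 4 applies it to several kinds of dependent data. The lower bound is proved in Section 5. Section 6 lists what remains open.

\section{Problem Statement}

Let $\cP_j$ be the space of polynomials of degree at most $j$ on $[-1,1]^d$, and let $f\in\cP_p$. The uncorrupted inputs $x^{(1)},\dots,x^{(m)}\in[-1,1]^d$ have a common law $\mu^*$. As in \cite{HSTW}, their dependence is restricted only by an inequality
\begin{equation}\label{eq:conc}
\Pr\Big(\Big|\frac1m\sum_{i=1}^m\varphi(x^{(i)})-\E_{\mu^*}\varphi\Big|\ge\zeta\Big)\le e^{-\kappa(\zeta,m)}\qquad\text{for all Borel }|\varphi|\le1 .
\end{equation}
Fix $\epsilon\in(0,1)$ and put $\alpha=1-\epsilon$ and $\ell=\lfloor1/\alpha\rfloor$. We observe $m$ pairs $(u^{(i)},y^{(i)})$. At least $\alpha m$ of them are \emph{clean}, which means
\[
u^{(i)}=x^{(i)},\qquad |y^{(i)}-f(x^{(i)})|\le\sigma .
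\]
The locations and values of the other pairs are arbitrary, and may depend on $f$ and on all the inputs. Any $u^{(i)}$ outside the cube is replaced by $0$. We are given $\sigma>0$ and a bound $S\ge\max(\|f\|_\infty,\sigma)$. The goal is a list of at most $\ell$ polynomials, one of which is within $O(\sigma)$ of $f$. For $\epsilon<1/2$ this is a single polynomial. No shorter list is possible in general, since $\ell$ different polynomials can each explain a fraction $\alpha$ of the data.

\begin{definition}
A \emph{non-degenerate family} is a weakly compact set $\cM$ of probability measures on $[-1,1]$ without atoms. A \emph{reference measure} is a product $\mu=\mu_1\otimes\dots\otimes\mu_d$ with $\mu_l\in\cM$.
\end{definition}

One example is a single measure without atoms. Another is the set $\cM_\lambda$ of measures whose density with respect to the uniform probability measure $U$ lies in $[\lambda,1/\lambda]$. Infinite support alone would not be enough when $d\geq2$, since data on a circle do not determine a quadratic.

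Unmarked norms and inner products refer to $L^2(\mu)$. Let $\phi_{l,k}$ be the orthonormal polynomials of $\mu_l$, with positive leading coefficients. Let $\phi_\beta=\prod_l\phi_{l,\beta_l}(x_l)$, and write $\hat P(\beta)=\langle P,\phi_\beta\rangle$. The \emph{degree} of $\beta$ is $\sum_l\beta_l$, and its \emph{order} is the size of its support. Let $\cH_j$ be the span of the $\phi_\beta$ of degree $j$, and $\Pi_j$ the projection onto it. Then
\begin{equation}\label{eq:prod}
\phi_\beta\phi_{\beta'}=c(\beta,\beta')\,\phi_{\beta+\beta'}+\text{terms of lower degree}.
\end{equation}
Here $c=1$ for disjoint supports. By compactness of $\cM$, the number $c$ lies between positive constants that depend only on $\cM$ and the degrees. The \emph{influence} of $x_l$ is $I_l(P)=\sum_{\beta_l\ge1}\hat P(\beta)^2$, so that $\sum_lI_l(P)\le j\|P\|^2$ on $\cP_j$.

Running time is counted in real arithmetic, with elementary functions and singular value decompositions available at polynomial cost. Constants never depend on $d$.

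\section{Reconstruction Guarantee Analysis}

\subsection{Theory from Polynomial Chaos and Robust Estimation}
We use three known results.

\begin{proposition}[Hypercontractivity and invariance \cite{MOO}]\label{prop:moo}
Fix $\cM$ and $j$. Then $\|P\|_{L^4(\mu)}\le C\|P\|$ for $P\in\cP_j$. Suppose that $P_n\in\cP_j$ have bounded norms and $\max_lI_l(P_n)\to0$, where $d$ and $\mu$ may vary with $n$. Let $\tilde P_n$ be obtained by replacing the $\phi_{l,k}(x_l)$, $k\ge1$, by independent standard Gaussians. Then $\E e^{iP_n}-\E e^{i\tilde P_n}\to0$.
\end{proposition}

\begin{proposition}[Contraction criterion \cite{NP,PT}]\label{prop:np}
For $1\le o\le j$, let $F_{n,o}$ be symmetric $o$-tensors that vanish on diagonals and have convergent Euclidean norms. Suppose that for $0<i<o$, the matrix obtained from $F_{n,o}$ by using $i$ indices for rows has operator norm tending to $0$. Then, for standard Gaussian vectors $g$, the sum $\sum_o\langle F_{n,o},g^{\otimes o}\rangle$ converges in law to a centered Gaussian.
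\end{proposition}

\begin{proposition}[Robust mean estimation \cite{CSV,DKK,SCV}]\label{prop:mean}
Suppose that among $m$ given vectors, at least $(1-\epsilon)m$ form a set with mean $a$ and covariance at most $v^2\,\mathrm{Id}$. In polynomial time one can find $C(\epsilon)$ vectors, one of which is within $C(\epsilon)v$ of $a$. For $\epsilon$ below an absolute constant, one can find a single vector within $Cv\sqrt\epsilon$ of $a$.
\end{proposition}

\subsection{The Sign of a Polynomial}
Write $s_{>K}$ for the part of a function $s$ of order greater than $K$, and define
\[
\Delta(K)=\sup\|(\sgn q)_{>K}\|^2 .
\]
The supremum is over all $d$, all reference measures, and all nonzero $q\in\cP_p$.

\begin{theorem}\label{thm:weight}
Let $\cM=\cM_\lambda$. There is a constant $C_\lambda$ such that
\begin{itemize}
\item[(a)] $\Delta(K)\le C_\lambda\, p/\sqrt K$;
\item[(b)] $1-\Delta(K)\ge18^{-D}$ for every integer $1\le D\le p$ and every $K\ge C_\lambda\, p^2/D$.
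\end{itemize}
\end{theorem}

\begin{proof}
We first build a random circle in each coordinate. Follow a uniformly random great circle of the sphere $S^2$ from a uniform starting point, and record the height. This gives a stationary trigonometric polynomial of degree one in $\theta$, with marginal law $U$. Its transition operator at lag $\theta$ multiplies the $k$th Legendre polynomial $L_k$ by $L_k(\cos\theta)$. By Laplace's integral formula, for $k\ge1$,
\[
|L_k(\cos\theta)|\le\frac1\pi\int_0^\pi(1-\sin^2\theta\sin^2t)^{1/2}dt\le1-\tfrac14\sin^2\theta .
\]
Let $X_l(\theta)$ be this process with probability $\lambda/2$. Otherwise let it be constant, with law proportional to $\mu_l-\frac\lambda2U$. Then $X_l$ is stationary and reversible, with marginal law $\mu_l$. Let $h$ have mean $0$ and variance $1$ under $\mu_l$, and let $h_k$ be its coefficients in the orthonormal Legendre basis. Then $\sum_{k\ge1}h_k^2\in[\lambda,1/\lambda]$, so with $c_0=\lambda^2/8$,
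\[
1-\E\, h(X_l(0))h(X_l(\theta))=\frac\lambda2\sum_{k\ge1}(1-L_k(\cos\theta))h_k^2\in[c_0\sin^2\theta,\,1].
\]
Hence the transition operator has norm at most $1-c_0\sin^2\theta$ on functions of mean zero. Take the $X_l$ independent. The product operator at lags $(\theta_l)$ preserves the span of the $\phi_\beta$ with a given support $T$. On that span its norm is at most
\begin{equation}\label{eq:decay}
\prod_{l\in T}(1-c_0\sin^2\theta_l).
\end{equation}
Put $s=\sgn q$.

(a) We follow Kane's argument \cite{Kane}. With all lags equal to $\theta$, the function $q(X(\theta))$ is almost surely a nonzero trigonometric polynomial, with at most $2p$ zeros. By stationarity it has a zero in $[0,\theta]$ with probability at most $p\theta/\pi$. For $\sin\theta=K^{-1/2}$, \eqref{eq:decay} gives
\[
(1-e^{-c_0})\|s_{>K}\|^2\le1-\E\, s(X(0))s(X(\theta))\le p/\sqrt K .
\]

(b) Assign to each coordinate $l$ an independent uniform index $j(l)\in\{1,\dots,D\}$. For $\theta$ in the torus $\mathbb T^D$, with normalized measure, put $X(\theta)=(X_l(\theta_{j(l)}))_l$. Almost surely, $\tilde q=q\circ X$ is a nonzero trigonometric polynomial with spectrum in $B_p=\{k\in\mathbb Z^D:\|k\|_1\le p\}$. We have $|B_p|=\sum_j2^j\binom Dj\binom pj$, and $\binom{3p}j\le(3e)^j\binom pj$ for $j\le p$. Therefore
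\[
|B_{3p}|\le9^D|B_p|,\qquad\text{and also}\qquad|B_{3p}|\le2^D\binom{3p+D}{D}\le(8ep/D)^D .
\]
Let $(h_i)$ be an orthonormal basis, for the weight $|\tilde q|$, of the real trigonometric polynomials with spectrum in $B_p$. Put $F=\tilde q\sum_ih_i^2$. It has spectrum in $B_{3p}$, and $\int F\sgn\tilde q=\int|F|=|B_p|$. At any given point, $F$ agrees with $\tilde qh^2$ for some $h$ in the span of the $h_i$ with $\int|\tilde q|h^2=1$. All Fourier coefficients of $\tilde qh^2$ are at most $1$ in modulus, so $\sup|F|\le|B_{3p}|$. Thus $\int F^2\le|B_p||B_{3p}|$. By the Cauchy--Schwarz inequality, $\sgn\tilde q$ has Fourier weight at least $|B_p|/|B_{3p}|\ge9^{-D}$ on $B_{3p}$.

Now consider the quadratic form
\[
\Gamma(g)=\E\sum_{k\in B_{3p}}|\widehat{g\circ X}(k)|^2=\int_{\mathbb T^D}\Big(\sum_{k\in B_{3p}}e^{ik\cdot\theta}\Big)\E\big[g(X(0))g(X(\theta))\big]\,d\theta .
\]
We have shown that $\Gamma(s)\ge9^{-D}$. Different supports are orthogonal for $\Gamma$, and $\Gamma(g)\le\|g\|^2$. Averaging \eqref{eq:decay} over the indices $j(l)$ gives
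\[
\Gamma(s_{>K})\le|B_{3p}|\int_{\mathbb T^D}\exp\Big(-\frac{c_0K}D\sum_{j}\sin^2\theta_j\Big)d\theta\le\Big(\frac{8ep}D\Big)^D\Big(\frac D{c_0K}\Big)^{D/2}.
\]
This is at most $18^{-D}$ when $C_\lambda$ is large. Hence $1-\|s_{>K}\|^2\ge9^{-D}-18^{-D}\ge18^{-D}$.
\end{proof}

\subsection{Limits of Polynomials}
Bounds that are uniform in $d$ will come from compactness. Take any sequence of dimensions and reference measures, indexed by $n$. All limits are along a fixed non-principal ultrafilter. Countably many such limits can always be realized along a subsequence.

Let $\mathbf P_j$ be the Hilbert space of bounded sequences $P_n\in\cP_j$, modulo those with $\lim\|P_n\|=0$. Define $\bH_j$, and other boldface spaces, in the same way. By Proposition~\ref{prop:moo}, multiplication $\mathbf P_i\times\mathbf P_j\to\mathbf P_{i+j}$ is well defined and continuous. Any finitely many elements have a joint limit law. Kolmogorov's theorem therefore realizes all elements as random variables on one probability space, preserving sums, products, and $L^2$ norms. A \emph{coordinate} is an element of the form $(x_{l_n})$. Distinct coordinates are independent, and their laws belong to $\cM$.

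Let $\bE_1$ consist of the elements of $\bH_1$ orthogonal to all coordinates. For $j\ge2$, let $\bE_j$ consist of the elements of $\bH_j$ orthogonal to all products $QQ'$ with $Q\in\bH_i$, $Q'\in\bH_{j-i}$, and $0<i<j$. The next lemma refines the description of limit laws in \cite{HMP}.

\begin{lemma}\label{lem:structure}
\begin{itemize}
\item[(a)] Each $\bE_j$ is the orthogonal sum of its subspaces $\bE_{j,o}$ of order $o$. The space $\sum_j\bE_j$ is Gaussian and independent of the coordinates.
\item[(b)] Choose an orthonormal basis of each $\bE_{j,o}$. Call these elements and the coordinates \emph{generators}. A \emph{basic product} is a finite product over generators $v$ of the $k_v$th orthonormal polynomial of $v$. Those with $\sum_vk_v\deg v=j$ form an orthonormal basis of $\bH_j$. Each has a single order, namely the number of coordinates in it plus the sum of $k_v\operatorname{ord}v$ over Gaussian $v$.
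\item[(c)] A nonzero element of $\mathbf P_j$ is nonzero almost surely.
\end{itemize}
\end{lemma}

\begin{proof}
Call $P$ \emph{diffuse} if $\lim\max_lI_l(P_n)=0$. Let $Q\diamond Q'$ be the sum of $\hat Q(\beta)\hat Q'(\beta')\phi_{\beta+\beta'}$ over pairs with disjoint supports. This operation adds degrees and adds orders. For $P\in\cH_j$, $Q\in\cH_i$, $Q'\in\cH_{j-i}$, group the overlapping pairs by a common coordinate. Then \eqref{eq:prod} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:overlap}
|\langle P,QQ'-Q\diamond Q'\rangle|\le C\sum_l\sqrt{I_l(P)I_l(Q)I_l(Q')} .
\end{equation}
The right side vanishes in the limit if any one of $P,Q,Q'$ is diffuse.

(a) Every $P\in\bE_j$ is diffuse. For $j=1$ this is the definition. For $j\ge2$, let $l$ have the largest influence, and let $e_l$ be the $l$th unit vector. Take $Q=\phi_{e_l}$ and $Q'=\sum_{\beta_l\ge1}\hat P(\beta)\phi_{\beta-e_l}$. Then $\langle P,QQ'\rangle\ge cI_l(P)$ by \eqref{eq:prod}, so $I_l(P)\to0$.

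By \eqref{eq:overlap}, $\bE_j$ is thus the set of diffuse $P\in\bH_j$ such that $\langle P,Q\diamond Q'\rangle=0$ for all $Q,Q'$ of mean zero. This description passes to the parts of $P$ of each order. Applied to top singular vectors, it also shows that the Gaussian version of any $P\in\sum_j\bE_j$ satisfies the hypothesis of Proposition~\ref{prop:np}. By Proposition~\ref{prop:moo}, $P$ is Gaussian. Finally, a diffuse element does not change when the terms involving finitely many given coordinates are deleted. So $\sum_j\bE_j$ is independent of the coordinates.

(b) The space $\bH_1$ is spanned by $\bE_1$ and the centered coordinates. For $j\geq2$, $\bH_j$ is spanned by $\bE_j$ and the elements $\Pi_j(QQ')\in QQ'+\mathbf P_{j-1}$. By induction, $\mathbf P_j$ is the closed span of the monomials $\prod v^{k_v}$ with $\sum k_v\deg v\le j$. The generators are independent, so the basic products are orthonormal, and the first claim follows. The formula for the order is clear for products of coordinates. If $v$ is Gaussian, raising $k_v$ by one in a basic product $b$ gives a multiple of the top-degree part of $vb$. By \eqref{eq:overlap}, that part is $v\diamond b$, so the orders add.

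(c) Expand a nonconstant element in powers of one generator that occurs in it. The leading coefficient has lower degree, so by induction it is nonzero almost surely. The generator is independent of the coefficients and has no atoms.
\end{proof}

By (c) and uniform integrability, if $q\ne0$ and $P$ are represented by $(q_n)$ and $(P_n)$, then
\begin{equation}\label{eq:transfer}
\|\sgn q-P\|=\lim\|\sgn q_n-P_n\| .
\end{equation}

\begin{lemma}\label{lem:trunc}
For any non-degenerate family, the distance from $\sgn q$ to $\cP_M$ tends to $0$ as $M\to\infty$, uniformly over $d$, $\mu$, and nonzero $q\in\cP_p$. In particular, $\Delta(K)\to0$.
\end{lemma}

\begin{proof}
Otherwise there are $q_n$ of norm one with $\operatorname{dist}(\sgn q_n,\cP_n)\ge c>0$. Let $q$ be their limit. Each generator is bounded or Gaussian, so polynomials in the generators approximate $\sgn q$ in $L^2$. This contradicts \eqref{eq:transfer}.
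\end{proof}

\subsection{Algorithm}
The algorithm uses the moments of a reference measure $\mu$, integers $K,M\ge p$ and $t$, and numbers $\Lambda,\eta>0$. Let $\mathcal V$ be the span of the monomials of order at most $K$ and degree at most $M$. Define $\cW$ in the same way with $2K$ and $2M$. Both spaces are also spanned by the corresponding $\phi_\beta$. Put
\[
N=\dim\cW\le(1+2Md)^{2K},\qquad R=tN .
\]
We take $t$ so large that $\|P\|_\infty^2\le R\|P\|^2$ on $\cW$.

\medskip\noindent\textbf{Step 1: Filtering} (as in \cite{DKKLMS}). Start from weights $w_i=1$. While some $P\in\cW$ with $\|P\|=1$ has $\frac1m\sum_iw_iP(u^{(i)})^2>\Lambda$, multiply each $w_i$ by $1-P(u^{(i)})^2/R$.

\medskip\noindent\textbf{Step 2: Features.} Given labels $z^{(i)}$, put $\cL_0=\{1\}$. For $k=1,\dots,t$, form $\cL_k\subset\cW$ by adding the following to $\cL_{k-1}$. Here $P,Q$ range over $\cL_{k-1}$, and $c$ ranges over the fractions with numerator and denominator at most $k$ in modulus.
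\begin{itemize}
\item[(i)] The sum $P+cQ$, the projection of $PQ$ onto $\cW$, and the parts of $P$ of each degree and of each order.
\item[(ii)] For $P\in\cH_1$, the $k$ variables $x_l$ of largest influence. For $P\in\cH_j$ and $0<i<j$, the $k$ leading left singular vectors of the map $\cH_i\to\cH_{j-i}$, $Q'\mapsto\Pi_{j-i}(PQ')$. Zero singular values are ignored.
\item[(iii)] The polynomial $G\in\cW$ that satisfies, for all $Q'\in\cW$,
\[
\langle G,Q'\rangle=\frac1m\sum_iw_i\cos\big(P(u^{(i)})+c\arctan z^{(i)}\big)\,Q'(u^{(i)}).
\]
\end{itemize}

\noindent\textbf{Step 3: Refinement.} Start from the list $\{0\}$ and the scale $s=S$. Repeat the following while $s\ge t\sigma$.
\begin{itemize}
\item For each $g$ in the list, run Step 2 with $z^{(i)}=(y^{(i)}-g(u^{(i)}))/s$. The \emph{candidates} are the polynomials $g+sP$ with $P\in\cL_t\cap\cP_p$.
\item Say that $h$ \emph{fits} $i$ if $|y^{(i)}-h(u^{(i)})|\le\eta s$. As long as possible, select a candidate that fits more than $m/(\ell+1)$ indices not fitted by earlier selections.
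\item Replace the list by the selected candidates, and halve $s$.
\end{itemize}

Step 1 stops after at most $R/\Lambda$ updates, since each lowers the average weight by more than $\Lambda/R$. It ensures that $\|G\|\le\sqrt\Lambda$ in (iii). The size of $\cL_k$ and the norms of its members are therefore bounded independently of $d$, of the data, and of $t\geq k$. The list in Step 3 never has more than $\ell$ members. The total time is $CmN^{O(1)}\log(2S/\sigma)$.

\subsection{Theoretical Guarantees}
Call the inputs \emph{$R$-regular} for a probability measure $\mu'$ on the cube if
\begin{equation}\label{eq:regular}
\Big|\frac1m\sum_i\cos P(x^{(i)})-\E_{\mu'}\cos P\Big|\le\frac1R\qquad\text{for all }P\in\cW\text{ with }\|P\|_\infty\le R .
\end{equation}
The first guarantee is deterministic. It allows $\mu'$ to differ from the reference measure.

\begin{theorem}\label{thm:det}
Fix $\cM$, $p$, $\epsilon$, and $\chi\ge0$. Put $\alpha_0=\max\{\alpha-\sqrt\chi,\ \alpha^2/(2+\chi)\}$. Suppose that $K\ge p$ satisfies
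\begin{equation}\label{eq:cond}
\Delta(K)<\alpha_0^2/20\qquad\text{or}\qquad1-\Delta(K)>6(1-\alpha_0).
\end{equation}
Then there are $M,\Lambda,\eta,t_0$ such that the following holds for all $t\ge t_0$, all $d$, and all reference measures $\mu$. If $\|d\mu'/d\mu-1\|^2\le\chi$ and the inputs are $R$-regular for $\mu'$, then the final list contains a polynomial $g$ with $\|g-f\|\le t\sigma$. This remains true if arbitrary further candidates from $\cP_p$ are added in Step 3.
\end{theorem}

\begin{proof}
\emph{Choice of constants.} Choose $\alpha_1<\alpha_0$ and $\Delta_1>\Delta(K)$ for which \eqref{eq:cond} still holds. By Lemma~\ref{lem:trunc}, choose $M$ so that the supremum of $\operatorname{dist}(\sgn q,\mathcal V)^2$ is less than $\Delta_1$. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:moo}, there is $B\ge1$ with $\E_{\mu'}P^2\le B\|P\|^2$ on $\cW$. For $\|P\|=1$, apply \eqref{eq:regular} to $P/\sqrt R$. Since $v^2/3\le1-\cos v\le v^2/2$ for $|v|\le1$, we get
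\[
\frac1m\sum_iP(x^{(i)})^2\le3R\Big(\frac B{2R}+\frac1R\Big)\le5B .
\]
Each update in Step 1 thus removes at most $5Bm/R$ of clean weight. The clean pairs keep a total weight of at least $\alpha'm$, where $\alpha'=\alpha-5B/\Lambda$. Choose $\Lambda$ so that $\alpha'>0$ and $\max\{\alpha'-\sqrt\chi,\alpha'^2/(2+\chi)\}\ge\alpha_1$.

Now take any sequence of instances with $t_n\to\infty$. Let $q_n\in\cP_p$ have norm at most one, and let the labels satisfy $|z^{(i)}-q_n(x^{(i)})|\le1/t_n$ at clean indices. Let $q$ be the limit of $q_n$. Let $\bL\subset\bW$ be the closure of the set of elements represented by members of $\cL_k$, for some fixed $k$. Our main task is to prove that
\begin{equation}\label{eq:learned}
q\in\bL .
\end{equation}

\emph{The structure of $\bL$.} By (i), $\bL$ is a closed subspace. It contains the parts of its elements of each degree and order, and all their products that lie in $\bW$. By \eqref{eq:prod}, the map in (ii) has matrix $c(\beta,\beta')\hat P(\beta+\beta')$, whose Hilbert--Schmidt norm is at most $C\|P\|$. Its $k$th singular value is at most $C\|P\|/\sqrt k$. Letting $k\to\infty$, we obtain
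\begin{equation}\label{eq:lowering}
\Pi_{j-i}(PQ)\in\bL\qquad\text{for all }P\in\bL\cap\bH_j,\ Q\in\bH_i,\ 0<i<j .
\end{equation}
Here $Q$ need not belong to $\bL$. In the same way, every coordinate that occurs in an element of $\bL\cap\bH_1$ belongs to $\bL$.

Choose the basis of each $\bE_{j,o}$ to extend an orthonormal basis of $\bL\cap\bE_{j,o}$. Call a generator \emph{known} if it lies in $\bL$, and \emph{hidden} otherwise. By Lemma~\ref{lem:structure}(b), $\bW$ is spanned by a set of basic products that is closed under lowering indices. So $\bL$ contains every basic product of known generators that lies in $\bW$.

Conversely, we claim that each $P\in\bL\cap\bH_j$ involves only known generators. We use induction on the largest value $k$ of $\sum_vk_v$ among the basic products in $P$. If $k=1$, the coordinates in $P$ are known. What remains lies in $\bL\cap\bE_j=\bigoplus_o(\bL\cap\bE_{j,o})$, as required. Let $k\ge2$. Take a basic product $b$ in $P$ with $\sum k_v=k$, and a generator $v$ in $b$. Let $b'$ be obtained from $b$ by lowering $k_v$ by one, and apply \eqref{eq:lowering} with $Q=b'$. The coefficient of the resulting element at a basic product $b''$ is $\langle P,b'b''\rangle$. This is a positive multiple of the coefficient of $P$ at the basic product whose indices are the sums of those of $b'$ and $b''$. The resulting element is therefore affine in the generators, and $v$ occurs in it. By the case $k=1$, $v$ is known. Hence all such $b$ lie in $\bL$. We subtract these terms from $P$ and apply the induction hypothesis. This proves the claim.

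\emph{The limit of the data.} Suppose that \eqref{eq:learned} fails. Write $q=q(A,Z)$, where $A$ and $Z$ are the countable families of known and hidden generators that occur in $q$. Then $Z$ is not empty. Represent each generator by polynomials of its exact degree and order. A monomial in the generators that lies in $\bW$ is then represented by the product of the representatives, which lies in $\cW$.

Give the $i$th observation mass $w_i/m$, and let $\nu$ be the limit of the resulting joint law of $(A,Z,q,z)$, where $z\in[-\infty,\infty]$. It has mass at most one. The second moment bound from Step 1 gives tightness. It also gives uniform integrability of all elements of $\bW$.

Let $Q$ be a polynomial in $Z$ that lies in $\bW$ and has mean zero. It is orthogonal to $\bL$, and hence to the polynomials $G$ in (iii). By the second moment bound and continuity,
\[
\int\cos(P+c\arctan z)\,Q(Z)\,d\nu=0
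\]
for all real $c$ and all affine functions $P$ of finitely many variables in $A$. By uniqueness of Fourier transforms, the cosine may be replaced by any bounded Borel function of $(A,z)$. Call a polynomial in $Z$ a \emph{test} if it lies in $\mathbf V$. For a test $Q$, we can apply this identity to $Q^2-\|Q\|^2$. It follows that
\begin{equation}\label{eq:match}
\int Q_{A,z}(Z)^2\,d\nu=\int\|Q_{A,z}\|^2\,d\nu
\end{equation}
for every measurable choice of tests $(a,z)\mapsto Q_{a,z}$ with countably many values.

Next we describe the clean part of $\nu$. By \eqref{eq:regular} and characteristic functions, countably many elements of $\bW$ have the same limit law under the empirical measure of the $x^{(i)}$ as under $\mu'$. The inequality $|\E_{\mu'}\psi-\E_\mu\psi|\le\sqrt\chi\|\psi\|$ passes to the limit for bounded continuous functions $\psi$ of these elements. So this law has a density $\varrho$ with respect to the limit law under $\mu$, and
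\begin{equation}\label{eq:ac}
\E(\varrho-1)^2\le\chi .
\end{equation}
On the clean part of $\nu$ we therefore have $z=q(A,Z)$, and $(A,Z)$ has a density $w'\le\varrho$ with $\E w'\ge\alpha'$. Put $w=\min(w',1)$. Then $\E w\ge\alpha'-\sqrt\chi$. Also $\alpha'^2\le\E w\cdot\E[w'\max(w',1)]\le(2+\chi)\E w$. Consequently,
\begin{equation}\label{eq:dom}
\E w\ge\alpha_1,\qquad\int\psi\,d\nu\ge\E\big[w\,\psi(A,Z,q(A,Z))\big]\quad\text{for all }\psi(A,Z,z)\ge0 .
\end{equation}

\emph{The contradiction.} Expand $q$ in basic products of $Z$, and apply Lemma~\ref{lem:structure}(c) to the coefficients. For almost every $a$, we find that $q(a,Z)$ is a nonconstant element of $\mathbf P_p$, so its law has no atoms. By \eqref{eq:transfer}, each function $\sgn(q(a,Z)-\tau)$ has squared distance less than $\Delta_1$ from $\mathbf V$. Its projection onto $\mathbf V$ involves only $Z$, so it is a limit of tests. Since the inequality is strict, the tests below can be chosen measurably from a countable set.

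Suppose first that $\Delta_1<\alpha_1^2/20$. Put $k=\lceil4/\alpha_1\rceil\le5/\alpha_1$. Cut the line into $k$ intervals of equal probability for $q(a,Z)$. The indicator that $q(a,Z)$ lies in the $j$th interval is half a difference of two signs. So it is within $\sqrt{\Delta_1}$ of a test $Q_{a,j}$ with $\|Q_{a,j}\|^2\le1/k$. Let $Q$ be the test $Q_{A,j}$ for the interval that contains $z$. By \eqref{eq:match} and \eqref{eq:dom},
\[
\sqrt{\alpha_1}\le(\E\, wQ^2)^{1/2}+(\E\, w(1-Q)^2)^{1/2}\le k^{-1/2}+\sqrt{k\Delta_1}<\sqrt{\alpha_1},
\]
which is impossible.

Suppose instead that $\theta^2:=1-\Delta_1>6\epsilon_1$, where $\epsilon_1=1-\alpha_1$. Let $\tau(a)$ be a median of $q(a,Z)$. Then $s_a=\sgn(q(a,Z)-\tau(a))$ has mean zero. So there is a test $P_a$ of mean zero and norm one with $\E\, s_aP_a\ge\theta$. Take $Q_{a,z}=1+\theta\sgn(z-\tau(a))P_a$. By \eqref{eq:match}, \eqref{eq:dom}, and $\E(1-w)^2\le\epsilon_1$,
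\[
1+\theta^2\ge\E\big[w(1+2\theta s_AP_A)\big]\ge1-\epsilon_1+2\theta(\theta-\sqrt{\epsilon_1}).
\]
This gives $\theta^2\le(1+\sqrt2)^2\epsilon_1<6\epsilon_1$, again a contradiction. We have proved \eqref{eq:learned}.

\emph{Return to finite samples.} Choose $\delta>0$ with $\alpha-(\ell+1)\delta>1/(\ell+1)$. There is $\eta>0$ such that the following hold for all large $t$.
\begin{itemize}
\item[(A)] If $P\in\cP_p$ has norm one, then $|P(x^{(i)})|\le4\eta$ for at most $\delta m$ indices.
\item[(B)] If $q\in\cP_p$ has norm at most one and the clean labels are within $1/t$ of $q$, then some $P\in\cL_t\cap\cP_p$ has $|P-q|(x^{(i)})\ge\eta/2$ for at most $\delta m$ indices.
\end{itemize}
Indeed, if (A) failed along a sequence with $\eta_n\to0$ and $t_n\to\infty$, the limit law of $P$ under the empirical measures would have an atom at $0$. This is excluded by \eqref{eq:ac} and Lemma~\ref{lem:structure}(c). Now fix $\eta$, and suppose that (B) fails along a sequence with $t_n\to\infty$. By \eqref{eq:learned} and (i), $q$ is a limit of elements $P$ represented in $\cL_k\cap\cP_p$ with $k$ fixed. By \eqref{eq:ac}, for one of them the closed set $\{|P-q|\ge\eta/2\}$ has limiting empirical measure less than $\delta$. This is a contradiction.

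Finally, take $t\ge2/\eta$, and suppose that at scale $s\ge t\sigma$ the list contains $g$ with $\|f-g\|\le s$. By (B) with $q=(f-g)/s$, some candidate fits at least $(\alpha-\delta)m$ clean indices. By (A), any $h\in\cP_p$ with $\|h-f\|>s/2$ fits at most $\delta m$ clean indices. If all the selected candidates were of this kind, the first candidate would still be eligible, by the choice of $\delta$. So the new list contains a polynomial within $s/2$ of $f$. The theorem follows by induction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $p\ge1$ and $\epsilon\in(0,1)$, and assume one of the following.
\begin{itemize}
\item[(a)] The law $\mu^*$ is an unknown product of measures from $\cM_\lambda$. In this case put
\[
E=C(\lambda)\Big(p+\frac{p^2}{\log(1/\epsilon)}\Big)\ \text{ if }\epsilon<\tfrac12,\qquad E=C(\lambda,\epsilon)\,p^2\ \text{ if }\epsilon\ge\tfrac12 .
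\]
\item[(b)] The law $\mu^*$ is a known product of measures from a non-degenerate family $\cM$. In this case $E$ is a suitable constant depending on $\cM$, $p$, and $\epsilon$.
\end{itemize}
There are an algorithm and a constant $C$, depending only on $p$, $\epsilon$, and the family, with the following property. Put $m_0=Cd^E$, and suppose that \eqref{eq:conc} holds with
\begin{equation}\label{eq:sample}
\kappa(1/m_0,m)\ge m_0 .
\end{equation}
Then, with probability at least $1-e^{-m_0/2}$, for all $f\in\cP_p$ and all corruptions at once, the algorithm returns at most $\lfloor1/(1-\epsilon)\rfloor$ polynomials in $\cP_p$, and one of them satisfies
\[
\|g-f\|_{L^2(\mu^*)}\le C\sigma .
\]
Its running time is $(mm_0)^{O(1)}\log(2S/\sigma)$, with an absolute constant in the exponent.
\end{theorem}

\begin{proof}
We choose $K$ below, and take $E=11K$. The ball $\{P\in\cW:\|P\|_\infty\le2R\}$ has a $1/(8R)$-net with at most $(36R^2)^N$ points. Apply \eqref{eq:conc} with $\zeta=1/m_0$ to $\cos P$ for each $P$ in the net. If $C$ is large, the inputs are $2R$-regular for $\mu^*$ except with probability $\frac12e^{-m_0/2}$. Part (b) now follows from Theorem~\ref{thm:det} with $\mu=\mu'=\mu^*$, since Lemma~\ref{lem:trunc} provides $K$.

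For (a) we have to construct a reference measure. Divide $[-1,1]$ into $J=16dM^2R^2$ equal bins. Let $\mu'$ be the product measure obtained by averaging each marginal density of $\mu^*$ over the bins. By Markov's inequality for derivatives, any $P\in\cW$ varies by at most $\|P\|_\infty/(2R^2)$ on a product of bins. So the inputs are $R$-regular for $\mu'$.

Let $F(x)\in\mathbb R^{dJ}$ have the entries $\sqrt J\,\mathbf 1\{x_l\in\text{bin }k\}$, and let $a=\E_{\mu^*}F$. The covariance of $F$ is block diagonal, and at most $\lambda^{-1}\mathrm{Id}$. Apply \eqref{eq:conc} to the entries of $(F-a)/\sqrt J$ and to their pairwise products, noting that $1/m_0\le1/(dJ^2)$ for large $C$. Except with probability $\frac12e^{-m_0/2}$, the vectors $F(x^{(i)})-a$ have an average of norm at most $1/J$, and a second moment matrix at most $2\lambda^{-1}\mathrm{Id}$. We may assume $1/J\le\sqrt\epsilon$. The clean vectors then have covariance at most $2(\alpha\lambda)^{-1}\mathrm{Id}$. By the Cauchy--Schwarz inequality, their mean is within $3\alpha^{-1}\sqrt{\epsilon/\lambda}$ of $a$.

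Apply Proposition~\ref{prop:mean} to the vectors $F(u^{(i)})$. Project each output onto the convex set of means of $F$ under products of histograms from $\cM_\lambda$. This set contains $a$. We obtain boundedly many reference measures. Let $\mu$ be the one for which $\E_\mu F$ is closest to $a$. The number $|\E_\mu F-a|^2$ is the sum of the squared $L^2(U)$ distances between the marginal densities of $\mu$ and $\mu'$. Hence
\[
\|d\mu'/d\mu-1\|^2\le\exp\big(|\E_\mu F-a|^2/\lambda\big)-1\le\chi .
\]
Here $\chi$ depends only on $\lambda$ and $\epsilon$, and not on $J$ or $K$. It is bounded in terms of $\lambda$ for $\epsilon\le1/2$, and it is $O_\lambda(\epsilon)$ for small $\epsilon$.

If $\epsilon$ is below a threshold that depends on $\lambda$, then $6(1-\alpha_0)<\epsilon^{1/4}$ and $D=\min\{p,\lfloor\frac1{12}\log\frac1\epsilon\rfloor\}\ge1$. Since $18^{-D}\ge\epsilon^{1/4}$, Theorem~\ref{thm:weight}(b) gives \eqref{eq:cond} with $K=O_\lambda(p^2/D)$. For all larger $\epsilon$, Theorem~\ref{thm:weight}(a) gives \eqref{eq:cond} with $K=O_\lambda(p^2/\alpha_0^4)$. These are the stated exponents.

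Run Steps 1 and 2 for each reference measure, and pool all the candidates in Step 3. Theorem~\ref{thm:det} gives $\|g-f\|_{L^2(\mu)}\le t\sigma$. Finally, $\|P\|_{L^2(\mu^*)}\le(\sqrt B+1)\|P\|_{L^2(\mu)}$ on $\cW$, by the bound on the variation of $P$ over bins.
\end{proof}

\begin{remark}
\begin{itemize}
\item The sample size does not depend on $\sigma$. If the clean outputs are exact, one sample gives $f$ to any accuracy, in time linear in the number of digits. Integer coefficients are then recovered exactly by rounding.
\item By Theorem~\ref{thm:det}, part (b) extends to any unknown law whose density with respect to a known reference measure has bounded $L^2$ norm. Its coordinates need not be independent.
\item The preprint \cite{OAI} bounds the average sensitivity of a threshold function of degree $p$ on $K$ bits by $8p\sqrt K$. Split the coordinates at random into $K$ groups, as in \cite{DRST}, and let one bit per group choose between two independent samples of $\mu$. That bound then gives $\Delta(K)\le26p/\sqrt K$ for every $\cM$. Granting it, $E=O(p^2/\alpha^4)$ in part (b), with an absolute constant. We do not use this elsewhere.
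\end{itemize}
\end{remark}

\section{Recovery Results for Various Types of Data}

Dependence enters Theorem~\ref{thm:main} only through \eqref{eq:sample}. We check this condition for several stationary processes.

\subsection{Independent Data and Volterra Systems}
For i.i.d.\ inputs, Hoeffding's inequality \cite{Hoe} gives $\kappa=m\zeta^2/2-\log2$. In a Volterra system with memory $d$, the input is a window $x^{(i)}=(\xi_i,\dots,\xi_{i+d-1})$ of an i.i.d.\ sequence. Its law is a product measure. The windows split into $d$ subsequences of independent vectors, so by convexity we may take $\kappa=\lfloor m/d\rfloor\zeta^2/2-\log2$.

\subsection{Strongly Mixing Data}
Suppose that the strong mixing coefficient at lag $k$ is at most $c_1\exp(-c_2k^b)$. The inequality of \cite{MM}, stated in \cite[Lemma 4.3]{HSTW}, gives $\kappa=c\zeta^2m^{b/(b+1)}-c'$ for $\zeta\le1$. The constants $c,c'$ depend only on $b,c_1,c_2$.

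\subsection{Uniformly Ergodic Markov Chains}
Suppose that the $k_0$-step transition kernel dominates $\lambda_0$ times a fixed probability measure, and put $\tau=k_0/\lambda_0$. The inequality of \cite{KLM}, stated in \cite[Lemma 4.7]{HSTW}, gives $\kappa=(m-1)\zeta^2/(8\tau^2)-\log2$ when $m-1\ge6\tau/\zeta$.

\medskip
Substituting these into \eqref{eq:sample} gives the following.

\begin{theorem}
Let $\mu^*$ and $m_0$ be as in Theorem~\ref{thm:main}. Its conclusion holds for i.i.d.\ data when $m\ge4m_0^3$, and for Volterra windows when $m\ge5dm_0^3$. It holds for strongly mixing data when $m\ge C(b,c_1,c_2)\,m_0^{3+3/b}$, and for uniformly ergodic chains when $m\ge17\tau^2m_0^3$.
\end{theorem}

\section{Computational Lower Bound}

A \emph{statistical query algorithm} with tolerance $\tau$ has access to the law of an observation only through expectations of functions $|\psi|\le1$, each reported with an error of at most $\tau$ \cite{FGRVX}. Answering a general query from data takes about $\tau^{-2}$ samples. For a known $\mu$, our algorithm is of this kind. It uses only averages of functions bounded by $R$, and its analysis allows tolerance $R^{-4}$ after the selection threshold is raised slightly.

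The term $p$ in \eqref{eq:law} is necessary because $f$ has about $d^p$ coefficients. The second term matters only when $\log(1/\epsilon)\le cp$, and there we have the following.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,c'>0$ with the following property. Fix $\sigma>0$, $p$, and $e^{-cp}\le\epsilon<1/2$. Put $E=c'p^2/\log(1/\epsilon)$, and let $\mu$ be uniform on $[-1,1]^d$. For all large $d$, there is a finite family of polynomials $f_T\in\cP_p$, with $\|f_T\|_\infty\le d^p$, and laws $\mathbb P_T$ of $(u,y)$ such that:
\begin{itemize}
\item[(a)] A draw from $\mathbb P_T$ can be coupled with $x\sim\mu$ so that $u=x$ and $|y-f_T(x)|\le\sigma$ with probability at least $1-2\epsilon/3$.
\item[(b)] Suppose that an algorithm makes at most $d^E$ queries of tolerance $d^{-E}$ to $\mathbb P_T$, where $T$ is uniformly random. There are valid answers for which its output is within $1/8$ of $f_T$ in $L^2(\mu)$ with probability $o(1)$ as $d\to\infty$.
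\end{itemize}
\end{theorem}

We use the moment matching method of \cite{DKS}. Periodic ridge functions are known to be hard to learn \cite{SZB}. A polynomial can imitate one on a bounded range, and the outliers will hide the rest.

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, with density $\varphi$. Let $\varpi$ be the arcsine law on $[-1,1]$. Put
\[
a=\sqrt{2\log(32/\epsilon)},\qquad\omega=\frac p{10a},\qquad k=\lfloor\omega^2/64\rfloor .
\]
If $c$ is small, then $p$ is large, $\omega^2\ge4p$, and $k$ is of order $p^2/\log(1/\epsilon)$. Let $g$ be the Taylor polynomial of $\sin\omega z$ of degree $p$. For $|z|\le2a$,
\begin{equation}\label{eq:taylor}
|g(z)-\sin\omega z|\le e^{-p/2},\qquad|g'(z)/\omega-\cos\omega z|\le e^{-p/2}.
\end{equation}

\emph{An estimate in one dimension.} Let $\deg Q\le k$ and $\int Q^2d\gamma=1$, and put $F=Q^2\varphi$. Differentiation has norm $\sqrt k$ on polynomials of degree at most $k$ in $L^2(\gamma)$. Shifting the contour and using Taylor's formula, we get
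\[
|\hat F(\xi)|=e^{-\xi^2/2}\Big|\int Q(z+i\xi)^2d\gamma\Big|\le e^{-\xi^2/2+2\sqrt k|\xi|}\le e^{-\xi^2/4}\qquad\text{for }|\xi|\ge\omega .
\]
Since also $|\hat F|\le1$, we have $\sup|F'|\le\omega^2$. For $I\subset[-1,1]$, the Fourier coefficients of the periodic function $\mathbf 1\{\sin\omega t\in I\}$ are at most $\varpi(I)$ in modulus. Hence
\begin{equation}\label{eq:poisson}
\int_{\sin\omega t\in I}F(t)\,dt\le(1+3e^{-p})\varpi(I).
\end{equation}
Let $W_0=\{|t|\le a:|\cos\omega t|\ge\epsilon/16\}$. Taking $Q=1$ shows that $\gamma(W_0)\ge1-\epsilon/8$.

By \eqref{eq:taylor}, $|g'|\ge\omega\epsilon/64$ on each component of $\{|z|\le2a:|\cos\omega z|\ge\epsilon/32\}$. So for $t\in W_0$ there is a unique $z(t)$ in the same component with $g(z(t))=\sin\omega t$, and $\omega|z(t)-t|\le64e^{-p/2}/\epsilon$. The map $t\mapsto z(t)$ is injective, and $z'(t)=\omega\cos\omega t/g'(z(t))$. Thus $|z(t)-t|$ and $|z'(t)-1|$ are at most $e^{-p/4}$. Put $W=z(W_0)$. The set $\{|t|\le a:\sin\omega t\in I\}$ has length at most $3a\varpi(I)$. A change of variables, together with \eqref{eq:poisson} and the bound on $F'$, now gives
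\begin{equation}\label{eq:sieve}
\gamma(W)\ge1-\frac\epsilon4,\qquad\int_{W\cap g^{-1}(I)}Q^2d\gamma\le\Big(1+\frac\epsilon8\Big)\varpi(I).
\end{equation}

\emph{Matching moments.} Partition $[-1,1]$ into finitely many intervals $I_j$ of positive length at most $\sigma$, with midpoints $y_j$. Put $W_j=W\cap g^{-1}(I_j)$ and $b_j=(1+\epsilon/4)\varpi(I_j)$. On polynomials of degree at most $2k$, consider the functional
\[
P\mapsto b_j\int P\,d\gamma-\int_{W_j}P\,d\gamma .
\]
Nonnegative polynomials in one variable are sums of squares. By \eqref{eq:sieve}, the functional is positive on each nonzero one. By duality, it lies in the interior of the convex cone of functionals $P\mapsto\int PH\,d\gamma$, where $H\ge0$ is bounded with compact support. It is therefore interior to a simplex with vertices in that cone. Testing with Hermite polynomials, we find $H_j\ge\mathbf 1_{W_j}$ with $\int H_j\varphi=b_j$ and $\int H_j\varphi^{(i)}=0$ for $1\le i\le2k$. Because the point is interior, these equations remain solvable, using the same vertices, when each of the functions $\varphi,\varphi',\dots,\varphi^{(2k)}$ is perturbed slightly in the uniform norm.

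Let $n=\lfloor d^{1/4}\rfloor$. For a set $T$ of $n$ coordinates, put
\[
z_T=\sqrt{3/n}\sum_{l\in T}x_l,\qquad f_T=g(z_T).
\]
Let $\varphi_n$ be the density of $z_T$, and let $\rho_n$ be the density of the same sum with $k$ terms omitted. By Fourier inversion, both converge uniformly to $\varphi$, together with their derivatives of each fixed order. For large $d$ we can thus choose $H_j\ge\mathbf 1_{W_j}$, with uniformly bounded values and supports, such that
\begin{equation}\label{eq:moments}
\int H_j\varphi_n=b_j,\qquad\int H_j\rho_n^{(i)}=0\quad(1\le i\le2k).
\end{equation}
Define the probability measure $\mathbb P_T(dx,y_j)=H_j(z_T)\,\mu(dx)/(1+\epsilon/4)$. The terms $\mathbf 1_{W_j}$ give clean observations, of total mass at least $(1-\epsilon/4-o(1))/(1+\epsilon/4)$. This proves (a).

\emph{Queries.} Let $\mathbb P_0(dx,y_j)=\varpi(I_j)\mu(dx)$ and $D_T=d\mathbb P_T/d\mathbb P_0-1$. In the rest of the proof, constants may depend on $p,\epsilon,\sigma$, and inner products refer to $\mathbb P_0$. The functions $D_T$ are uniformly bounded, and have mean zero given $y$. Given $k$ coordinates of $T$, the mean of $H_j(z_T)$ is $\int H_j(z)\rho_n(z-v)\,dz$ for some $v=O(n^{-1/2})$. By \eqref{eq:moments} and Taylor's formula, this is constant up to $O(n^{-k})$. The functions $D_T$ and $D_{T'}$ are independent given $y$ and the coordinates in $T\cap T'$. Hence
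\[
|\langle D_T,D_{T'}\rangle|=O(n^{-2k})\qquad\text{when }|T\cap T'|\le k .
\]
For fixed $T$, the other sets $T'$ form a fraction at most $(n^2/d)^{k+1}\le n^{-2k}$. The Schur test for the Gram matrix gives $\E_T\langle\psi,D_T\rangle^2=O(d^{-k/2})$ whenever $|\psi|\le1$.

Fix the random choices of the algorithm, and answer each query by its mean under $\mathbb P_0$. By Markov's inequality, $d^{k/8}$ such answers are all valid at tolerance $d^{-k/8}$, except for a fraction $O(d^{-k/8})$ of the sets $T$. The resulting output does not depend on $T$. By \eqref{eq:taylor}, \eqref{eq:poisson}, and the central limit theorem, each of the events $f_T>0.4$ and $f_T<-0.4$ has probability at least $1/4$. So $\|f_T-f_{T'}\|^2\ge0.08>1/16$ for disjoint $T$ and $T'$. The sets $T$ on which the output succeeds must therefore meet pairwise, and so they form a fraction at most $n^2/d$. This proves (b) when $c'$ is so small that $E\le k/8$.
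\end{proof}

\section{Conclusion}

For bounded data with a non-degenerate product law, polynomials can be recovered in polynomial time up to the limit of identifiability, even when the samples are dependent and the inputs are corrupted. When the marginal densities are bounded above and below, the exponent \eqref{eq:law} describes the cost over the whole range $\epsilon<1/2$. It grows from order $p$ for exponentially rare outliers to order $p^2$ for a constant fraction.

Several questions remain. Our constant $C$ comes from a compactness argument, and we have no explicit bound for it, so the algorithm is not a practical one. The lower bound concerns statistical query algorithms at a fixed positive noise level. We have not determined the best exponent as $\epsilon\to1$. It would also be useful to treat laws that are far from product measures, such as the invariant laws of coupled nonlinear systems.

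\end{document}
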